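# STRONG DUALITY USING SUBADDITIVE GENERATOR FUNCTIONS WITH FEW ROWS: SHARP BOUNDS FOR ALL RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generator function for a mixed integer linear program with $m$ equations is evaluated by solving a subproblem, which in the known strong duality theorems again has $m$ rows. For a rational constraint matrix and cost vector, we prove strong duality with at most $r+\max\{1,\delta\}$ rows. Here $r$ is the rank of the continuous columns, and $\delta$ is the largest number of generators needed by a Gomory group of the system left after these columns are factored out. Finitely many such functions serve all right-hand sides with a finite optimum, and for a rational right-hand side an optimal one can be written down in polynomial time. The bound is attained for all $r\ge1$ and $\delta\ge0$. For pure integer programs we find the exact answer for every matrix: $\delta$ rows always suffice, and for some cost vector no finite family with fewer rational rows does.

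*Key words and phrases.* Subadditive Duality, Generator Functions, Certificate of Optimality, Constraint Aggregation, Group Relaxation, Mixed Integer Programming.

## 1. Introduction

The output of an integer programming solver is easier to trust when it comes with evidence that can be examined independently. Subadditive duality supplies such evidence as a function whose value at the right-hand side equals the optimum. The same function bounds the optimum when the right-hand side changes. It is therefore natural to ask how simple an optimal dual function can be.

Klabjan [13] introduced generator functions for pure integer programs with non-negative data. Moazzez and Cheung [14, Theorem 3.6] proved that they give strong duality for all rational mixed integer linear programs. Angulo, Kocuk and Morán [1] extended this, under additional hypotheses, to variables constrained to a monoid. In these theorems the subproblem that defines the function keeps all $m$ rows of the program, and the multiplier is chosen for one right-hand side.

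Rows can also be aggregated. A bounded pure integer program is equivalent to a knapsack problem (Bradley [5]; see also Kannan [11]), and Poirion, Vu and Liberti [16] study how many equations are needed to preserve an unbounded solution set. Bell and Shapiro [2] close the duality gap of a bounded program by combining group relaxations with multipliers. These constructions also depend on the right-hand side. Finite descriptions valid for all right-hand sides of a pure integer program are given by Wolsey [20] and by Blair and Jeroslow [3], using functions of all $m$ coordinates.

In this paper we obtain few rows and a finite family at the same time. For rational data, we show that $r+\max\{1,\delta\}$ aggregated equations are enough, where $r$ is the rank of the continuous columns and $\delta$ counts generators of Gomory's groups [8]. Inequalities can replace the equations once a common denominator of the right-hand sides is fixed. For an integral matrix, $\delta$ is at most the binary logarithm of the largest subdeterminant. For pure integer programs we prove a matching lower bound for each individual matrix, with a suitable cost vector. The case $\delta=0$ is the classical theorem on unimodular matrices [18].

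Our proof builds on the extended group relaxations of Wolsey [19] and of Hoşten and Thomas [10], on the proximity argument of Cook, Gerards, Schrijver and Tardos [6], and on aggregation by powers of a large number. The main new step is an aggregation that is exact modulo a lattice, so that it does not depend on the size of the right-hand side. The results concern rows. We do not claim fewer columns or a faster evaluation.

Section 2 fixes the notation, and Section 3 proves strong duality. Section 4 contains the lower bounds. Sections 5 and 6 give consequences and examples.

## 2. Preliminaries

Let $A\in\mathbb Z^{m\times n}$ have rank $m\ge1$ and columns $a_j$. A rational system takes this form after scaling and deleting dependent rows. Let $c\in\mathbb Q^n$, $N=\{1,\dots,n\}$, $I\subseteq N$ and $C=N\setminus I$. Put
$$X=\{x\in\mathbb R^n_+: x_j\in\mathbb Z\ \ \forall j\in I\},\qquad M(A)=\{Ax:x\in X\},$$
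and consider
$$z(b)=\inf\{cx: Ax=b,\ x\in X\}.\tag{MILP}$$
An infimum over the empty set is $+\infty$. We assume throughout that
$$D=\{\alpha\in\mathbb R^m:\alpha A\le c\}\neq\emptyset .$$
Otherwise Farkas' lemma gives an integral $d\ge0$ with $Ad=0$ and $cd<0$, and every feasible instance is unbounded.

A function $F$ is *dual feasible* if it is subadditive on $M(A)$, $F(0)=0$, $F(a_j)\le c_j$ for $j\in I$, and $\limsup_{\varepsilon\to0^+}F(\varepsilon a_j)/\varepsilon\le c_j$ for $j\in C$. It is *optimal at* $b$ if, in addition, $F(b)=z(b)$.

**Definition 2.1.** For $\alpha\in\mathbb R^m$ and a polyhedral cone $K$, the *generator function* is
$$F_{\alpha,K}(\ell)=\alpha\ell+\inf\{(c-\alpha A)x:\ \ell-Ax\in K,\ x\in X\},\qquad \ell\in\mathbb R^m.$$
The *ray generator function* $G_{\alpha,K}$ is the same function with $c=0$. We say that these functions *have $k$ rows* if, for some $U\in\mathbb Z^{k\times m}$,
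$$K=\{v:Uv=0\}\ \text{ (equation form)}\qquad\text{or}\qquad K=\{v:Uv\ge0\}\ \text{ (inequality form)}.$$
Zero rows of $U$ are allowed, and $k=0$ means $K=\mathbb R^m$.

This is the function $F_{\alpha,E,K}$ of [14] with $E=N$. Columns with $a_j\in K$ and $\alpha a_j\le c_j$ can be removed from $E$ without changing it. The strong duality theorem of [14] uses the inequality form with $U$ the $m\times m$ identity.

**Lemma 2.2.** *We always have $F_{\alpha,K}\le z$. If $F_{\alpha,K}$ is bounded below by a linear function, then it is finite on $M(A)$ and dual feasible.*

*Proof.* A point $x\in X$ is feasible in the subproblem for $\ell=Ax$, so $F_{\alpha,K}(Ax)\le cx$. This gives $F_{\alpha,K}\le z$, the column constraints and $F_{\alpha,K}(0)\le0$. The linear bound gives finiteness and $F_{\alpha,K}(0)\ge0$. Subadditivity holds because $X$ and $K$ are closed under addition. □

Let $V$ be the span of the continuous columns, $r=\dim V$ and $s=m-r$. Choose $Q\in\mathbb Q^{s\times m}$ with kernel $V$ such that the columns of $\bar A=QA_I$ generate the lattice $\mathbb Z^s$. To find it, take any rational $s\times m$ matrix with kernel $V$ and change coordinates to a basis of the lattice generated by the images of the columns. The matrix $Q$ is unique up to a unimodular transformation. For a finite abelian group $G$, let $\operatorname{gen}(G)$ be its least number of generators. This number does not increase on passing to subgroups or quotients.

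**Definition 2.3.** Let $\delta(A)$ be the maximum of $\operatorname{gen}(\mathbb Z^s/B\mathbb Z^s)$ over all nonsingular $s\times s$ submatrices $B$ of $\bar A$, with $\delta(A)=0$ if $s=0$. Put
$$k(A)=\min\{m,\ r+\max\{1,\delta(A)\}\}.$$

Let $\Delta$ be an integer bounding the absolute values of the $m\times m$ minors of $A$. Then
$$\delta(A)\le\log_2\Delta.\tag{2.1}$$
Indeed, the columns of $A$ corresponding to $B$, together with $r$ independent continuous columns, form a nonsingular matrix $B'$. The group $A\mathbb Z^n/B'\mathbb Z^m$ has order at most $\Delta$, and $Q$ maps it onto $\mathbb Z^s/B\mathbb Z^s$.

In algorithmic statements, $\Delta$ is taken from Hadamard's inequality. We also use that Hermite and Smith normal forms, with their transformation matrices, can be computed in polynomial time [12]. Put
$$H=n\Delta,\qquad T=H+H^2.$$

We recall the standard circuit decomposition. Every $d\in\ker A$ can be written as
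$$d=\sum_i\lambda_i g^i,\qquad \lambda_i>0,\quad g^i\in\mathbb Z^n\cap\ker A,\quad \|g^i\|_\infty\le\Delta,\tag{2.2}$$
with at most $n$ terms, where each nonzero entry of $g^i$ has the sign of the corresponding entry of $d$.

For $\tau\subseteq N$, let $P_\tau(b)$ be (MILP) with the constraints $x_j\ge0$, $j\in\tau$, removed. The next lemma is the argument of [6], applied to this problem.

**Lemma 2.4.** *Let $\tilde x$ be optimal for the linear relaxation of $P_\tau(b)$, and let $x$ be feasible for $P_\tau(b)$. Then $P_\tau(b)$ has a feasible point $x'$ with $cx'\le cx$ and $\|x'-\tilde x\|_\infty\le H$.*

*Proof.* Decompose $x-\tilde x$ as in (2.2). Each $\tilde x+\lambda_ig^i$ lies coordinatewise between $\tilde x$ and $x$. It is therefore feasible for the relaxation, and $cg^i\ge0$. The point
$$x'=x-\sum_i\lfloor\lambda_i\rfloor g^i=\tilde x+\sum_i(\lambda_i-\lfloor\lambda_i\rfloor)g^i$$
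also lies between $\tilde x$ and $x$, and it has the required properties. □

## 3. Generator Functions with Few Rows

We construct one function for each nonempty face $\Phi$ of $D$. Let $\tau$ be the set of indices whose constraints are tight on all of $\Phi$. Fix a rational $\alpha$ in the relative interior of $\Phi$, and put
$$\hat c=c-\alpha A,\qquad R=(T+H)\|\hat c\|_1+1.\tag{3.1}$$
Thus $\hat c_j=0$ for $j\in\tau$ and $\hat c_j>0$ for $j\notin\tau$. None of these data depend on $b$. The first lemma assigns a face to each right-hand side.

**Lemma 3.1.** *For every $b\in A\mathbb R^n_+$ there is a nonempty face $\Phi$ of $D$ such that:*

1. *$b=A\tilde x$ for some $\tilde x\ge0$ with $\tilde x_j\le T$ for all $j\notin\tau$.*
2. *$P_\tau(b)$ has value $z(b)$. In particular, it is infeasible if $b\notin M(A)$.*
3. *If $b\in M(A)$, then $z(b)\le\alpha b+R$.*

*For rational $b$, the set $\tau$ can be found in polynomial time.*

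*Proof.* Let $\bar x$ be optimal for the linear relaxation of (MILP). Put
$$\sigma=\{j:\bar x_j\ge T\},\qquad \Phi=\{y\in D: ya_j=c_j\ \ \forall j\in\sigma\}.$$
By complementary slackness, $\Phi\ne\emptyset$. Its tight set $\tau\supseteq\sigma$ is found by solving at most $n$ linear programs.

Fix $j\in\tau\setminus\sigma$. Since $\max\{-ya_j:y\in\Phi\}=-c_j$, linear programming duality gives $w$ with $Aw=-a_j$, $cw=-c_j$ and $w_i\ge0$ for $i\notin\sigma$. The vector $d=w+e_j$ lies in $\ker A$, is non-negative outside $\sigma$, and has $d_j\ge1$. Moreover $\hat cd=cd=0$, so $d$ vanishes outside $\tau$. In the decomposition (2.2) of $d$, choose one vector $g^i$ whose $j$th entry is positive.

Let $g$ be the sum of the chosen vectors over all $j\in\tau\setminus\sigma$. Then $Ag=0$, $g$ is supported on $\tau$, $\|g\|_\infty\le H$, and $g_j\ge1$ on $\tau\setminus\sigma$. Also $cg=\hat cg=0$. Hence $\tilde x=\bar x+Hg$ is optimal for the linear relaxation and satisfies
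$$\tilde x_j\ge H\quad(j\in\tau),\qquad 0\le\tilde x_j<T\quad(j\notin\tau).\tag{3.2}$$
This proves (1).

The sign constraints indexed by $\tau$ are inactive at $\tilde x$, so $\tilde x$ is also optimal for the linear relaxation of $P_\tau(b)$. By Lemma 2.4, any feasible point of $P_\tau(b)$ can be replaced, at no greater cost, by a point $x'$ within distance $H$ of $\tilde x$. By (3.2) we have $x'\ge0$, which proves (2). Finally, $x'_j\le T+H$ outside $\tau$, so $cx'=\alpha b+\hat cx'\le\alpha b+R$. This proves (3). □

The variables in $\tau$ may be arbitrarily large, so ordinary aggregation does not apply. We aggregate modulo the lattice that their columns generate.

**Lemma 3.2.** *Let $s\ge1$, let $\Lambda$ be a sublattice of $\mathbb Z^s$ of any rank, and let $p$ be the least number of generators of the torsion subgroup of $\mathbb Z^s/\Lambda$. For every positive integer $\rho$ there is an integral matrix $W$ with $\max\{1,p\}$ rows such that*
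$$v\in\mathbb Z^s,\quad\|v\|_\infty\le\rho,\quad Wv\in W\Lambda\quad\Longrightarrow\quad v\in\Lambda .$$
*It can be computed in polynomial time from generators of $\Lambda$ and the binary encoding of $\rho$.*

*Proof.* See Appendix A. □

**Theorem 3.3.** *For each nonempty face $\Phi$ of $D$ there is an integral matrix $U$ with $k(A)$ rows and the following property. Suppose that $Qb\in\mathbb Z^s$ and that $b$ satisfies Lemma 3.1(1) for this face. If*
$$x\in X,\qquad UAx=Ub,\qquad \hat cx\le R,$$
*then $P_\tau(b)$ has a feasible point of cost $\alpha b+\hat cx$.*

*Proof.* If $s=0$, take the identity matrix. Let $s\ge1$ and $J=\tau\cap I$, and put $\Lambda=QA_J\mathbb Z^J$.

We first bound the torsion of $\mathbb Z^s/\Lambda$. Let $S$ be the span of $\Lambda$. Choose a basis of $S$ among the vectors $Qa_j$, $j\in J$, and extend it to a nonsingular $s\times s$ submatrix $B$ of $\bar A$. Then $S\cap B\mathbb Z^s\subseteq\Lambda$. The torsion subgroup $(S\cap\mathbb Z^s)/\Lambda$ is thus a quotient of $(S\cap\mathbb Z^s)/(S\cap B\mathbb Z^s)$, which embeds in $\mathbb Z^s/B\mathbb Z^s$. So it needs at most $\delta(A)$ generators.

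Let $L$ be the least integer with $L\ge T$ and $L\ge R/\hat c_j$ for all $j\notin\tau$. Apply Lemma 3.2 with
$$\rho=L\sum_{j\in I}\|Qa_j\|_\infty$$
to obtain $W$.

Next choose a basis of $\Lambda$, and for each basis vector choose a preimage under $Q$ in $A_J\mathbb Z^J$. Let $\Lambda'$ be the lattice generated by these preimages. Then $Q\Lambda'=\Lambda$, and the span of $\Lambda'$ meets $V$ only in $0$. Hence there is an integral $r\times m$ matrix $U_0$ that vanishes on $\Lambda'$ and is injective on $V$. Define
$$U=\begin{pmatrix}U_0\\ WQ\end{pmatrix},$$
clearing denominators and adding zero rows if necessary.

Let $b$, $\tilde x$ and $x$ be as in the statement. Put $w_j=\lfloor\tilde x_j-x_j\rfloor$ for $j\in J$, and $w_j=0$ otherwise. The vector
$$v=Q(b-Ax-Aw)=\sum_{j\in I}(\tilde x_j-x_j-w_j)\,Qa_j$$
is integral. The coefficients with $j\in J$ lie in $[0,1)$. For $j\in I\setminus\tau$, both $\tilde x_j$ and $x_j$ lie in $[0,L]$. Thus $\|v\|_\infty\le\rho$. Since $WQ(b-Ax)=0$, we also have $Wv=-WQAw\in W\Lambda$. Lemma 3.2 gives $v\in\Lambda$, and so $Q(b-Ax)\in\Lambda$.

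Choose $\lambda\in\Lambda'$ with $Q\lambda=Q(b-Ax)$. The vector $b-Ax-\lambda$ lies in $V$ and in the kernel of $U_0$, so it is zero. Write $\lambda=Aw'$ with $w'$ integral and supported on $J$. Then $x+w'$ is feasible for $P_\tau(b)$, and its cost is $\alpha b+\hat c(x+w')=\alpha b+\hat cx$. □

To pass from equations to inequalities we use an exact penalty argument of a familiar kind (compare [7]). We write $\mathbf 1$ for a vector of ones.

**Lemma 3.4.** *Let $\alpha\in D$, $U\in\mathbb Z^{k\times m}$ and $R>0$, and let $q$ be a positive integer. Let $\Theta\ge1$ bound the absolute values of all minors of $UA_C$. Put $\alpha'=\alpha+q\Theta R\,\mathbf 1U$ and $K=\{v:Uv\ge0\}$. Then $F_{\alpha',K}$ is dual feasible, and*
$$F_{\alpha',K}(b)\ge\min\{F_{\alpha,\ker U}(b),\ \alpha b+R\}\qquad\text{for all } b\in\tfrac1q\mathbb Z^m.$$

*Proof.* With $\hat c=c-\alpha A\ge0$, we have
$$F_{\alpha',K}(b)=\alpha b+\inf\{\hat cx+q\Theta R\,\mathbf 1t:\ UAx+t=Ub,\ x\in X,\ t\ge0\}.$$
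This is at least $\alpha b$ for every $b$, so Lemma 2.2 applies.

Let $qb$ be integral, and fix the integer variables at feasible values. The remaining linear program in $(x_C,t)$ has non-negative costs, so it has a basic optimal solution. If $t=0$ in this solution, its value is at least $F_{\alpha,\ker U}(b)-\alpha b$. Otherwise Cramer's rule gives $t_i\ge1/(q\Theta)$ for some $i$, and its value is at least $R$. □

**Theorem 3.5.** (Strong Duality) *Let $A$ be integral of rank $m$, let $c$ be rational, and let $D\neq\emptyset$.*

1. *There is a finite family $\mathcal F$ of dual feasible generator functions in equation form with $k(A)$ rows, one for each nonempty face of $D$, such that*
$$z(b)=\max_{F\in\mathcal F}F(b)\qquad\text{for all } b\in M(A).$$
2. *There is a finite family $\mathcal G$ of ray generator functions in equation form with $k(A)$ rows such that $b\in\mathbb R^m$ is infeasible if and only if $G(b)>0$ for some $G\in\mathcal G$.*
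3. *For each positive integer $q$, there are families in inequality form for which (1) and (2) hold when $b$ is restricted to $\frac1q\mathbb Z^m$.*
4. *The members of $\mathcal F$ have encoding length polynomial in that of $A$ and $c$, and of $q$ in case (3). Given a rational $b\in M(A)$, with $qb$ integral in case (3), a member optimal at $b$ can be constructed in polynomial time.*

*Proof.* (1) For each face take $F=F_{\alpha,\ker U}$, with $U$ from Theorem 3.3. Since $\hat c\ge0$, we have $F(\ell)\ge\alpha\ell$. By Lemma 2.2, $F$ is dual feasible and $F\le z$.

Given $b\in M(A)$, choose the face from Lemma 3.1. Note that $Qb\in\mathbb Z^s$. Let $x\in X$ satisfy $UAx=Ub$. If $\hat cx>R$, then $\alpha b+\hat cx\ge z(b)$ by Lemma 3.1(3). If $\hat cx\le R$, the same inequality follows from Theorem 3.3 and Lemma 3.1(2). Hence $F(b)=z(b)$.

(2) Take $c=0$. Every ray generator function is non-positive on $M(A)$ by Lemma 2.2. For $b\notin M(A)$ there are three cases.

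* Suppose $b\notin A\mathbb R^n_+$. Fix a finite description $A\mathbb R^n_+=\{v:\beta^iv\le0\ \ \forall i\}$. Then $G_{\beta^i,\mathbb R^m}(b)=\beta^ib>0$ for some $i$.
* Suppose $ub\notin\mathbb Z$ for some row $u$ of $Q$. We have $uAx\in\mathbb Z$ for all $x\in X$. So $G_{u,K}(b)\ge ub-\lfloor ub\rfloor>0$, both for $K=\{v:uv=0\}$ and for $K=\{v:uv\ge0\}$.
* Otherwise choose the face from Lemma 3.1. Since $P_\tau(b)$ is infeasible, Theorem 3.3 gives $G_{\alpha,\ker U}(b)\ge\alpha b+R$. Also $\alpha b=-\hat c\tilde x\ge-T\|\hat c\|_1$, so $\alpha b+R\ge1$.

Only finitely many functions occur in these cases.

(3) Apply Lemma 3.4 to the function of each face. We have $\alpha b+R\ge z(b)$ in (1), and $\alpha b+R\ge1$ in the third case of (2). So both conclusions persist. The other two cases of (2) already cover the inequality form.

(4) Given $\tau$, find $\alpha$ by a fixed polynomial-time method that maximizes $\varepsilon\le1$ subject to $\alpha a_j=c_j$ for $j\in\tau$ and $\alpha a_j+\varepsilon\le c_j$ for $j\notin\tau$. The matrix $Q$ and the generators of $\Lambda'$ come from Hermite normal forms. The numbers $R$, $L$ and $\rho$ then have polynomial length. We obtain $W$ from Lemma 3.2, $U_0$ by Gaussian elimination, and $\Theta$ from Hadamard's inequality. The vector $b$ is used only to select $\tau$, as in Lemma 3.1. □

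## 4. Lower Bounds on the Number of Rows

The lower bounds apply to a class that is wider than the generator functions.

**Definition 4.1.** A *$k$-row minorant* is a function $F\le z$ on $M(A)$ of the form
$$F(\ell)=\alpha\ell+\psi(U\ell),\qquad U\in\mathbb R^{k\times m},$$
where either $U$ is rational and $\psi$ is arbitrary (the value $-\infty$ is allowed), or $\psi$ is real-valued and uniformly continuous.

Every generator function with $k$ rows is such a minorant. Some restriction on $U$ or $\psi$ is needed, because one row with rationally independent entries is injective on $\mathbb Z^m$.

**Lemma 4.2.** *Let $B\in\mathbb Z^{m\times m}$ be nonsingular, and let $U\in\mathbb R^{k\times m}$ with $k<\operatorname{gen}(\mathbb Z^m/B\mathbb Z^m)$. For every $\varepsilon>0$ there is $v\in\mathbb Z^m\setminus B\mathbb Z^m$ with $\|Uv\|<\varepsilon$. If $U$ is rational, we can require $Uv=0$.*

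*Proof.* See Appendix A. □

**Theorem 4.3.** *Let $I=N$, and let $A$ be any integral matrix of rank $m$.*

1. *For every rational $c$ with $D\ne\emptyset$, the function $z$ is the maximum on $M(A)$ of finitely many dual feasible generator functions with $\delta(A)$ rows, in either form.*
2. *There is an integral $c\ge0$ with the following property. For every finite family of minorants with fewer than $\delta(A)$ rows, some $b\in M(A)$ satisfies $F(b)\le z(b)-\frac12$ for all members $F$.*

*Proof.* If $\delta(A)\ge1$, then (1) is Theorem 3.5, with $q=1$ for the inequality form. If $\delta(A)=0$, every basis of $A$ generates $A\mathbb Z^n$. Basic solutions are then integral for $b\in M(A)$. So $z$ is the maximum of the functions $F_{\alpha,\mathbb R^m}(\ell)=\alpha\ell$ over the vertices $\alpha$ of $D$.

For (2), let $\delta(A)\ge1$. After the rational change of coordinates $Q$, we may assume that $A\mathbb Z^n=\mathbb Z^m$. Choose a basis $B$ such that $G=\mathbb Z^m/B\mathbb Z^m$ needs $\delta(A)$ generators, and put $\nu=|G|$. Let $c_j=0$ for the columns of $B$, and $c_j=\nu^j$ for the others.

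For $h\in G$, let $\gamma(h)$ be the least cost of a non-negative integral combination of nonbasic columns that lies in the class $h$. Such a combination exists, since these columns generate the finite group $G$. In a cheapest one every coefficient is less than $\nu$, because $\nu a_j\in B\mathbb Z^m$. The coefficients are therefore the digits of $\gamma(h)$ in base $\nu$, and so $\gamma$ is injective. If $h^*$ maximizes $\gamma$, then
$$\gamma(h)\le\gamma(h^*)-1\qquad\text{for all } h\ne h^*.$$
Moreover, if $\ell\in\mathbb Z^m$ has class $h$ and all entries of $B^{-1}\ell$ are large enough, the cheapest combination can be completed by non-negative basic variables. In that case $\ell\in M(A)$ and $z(\ell)=\gamma(h)$.

For each member $F$ of the family, Lemma 4.2 gives $v_F\in\mathbb Z^m\setminus B\mathbb Z^m$ such that either $Uv_F=0$, or a shift by $\pm Uv_F$ changes $\psi$ by at most $\frac12$. Choose $b$ in the class $h^*$ with $B^{-1}b$ so large that the preceding paragraph applies to $b$ and to all the points $b\pm v_F$. Then $z(b\pm v_F)\le z(b)-1$, and
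$$F(b)\le\frac{F(b+v_F)+F(b-v_F)}2+\frac12\le z(b)-\frac12.\qquad\square$$

With continuous variables, the bound of Theorem 3.5 can be attained at a single right-hand side.

**Theorem 4.4.** *Let $r\ge1$, $\delta\ge0$ and $m\ge r+\max\{1,\delta\}$. There is an instance with these parameters, and an integral $b\in M(A)$, such that every minorant with rational $U$ and $F(b)=z(b)$ has at least $r+\max\{1,\delta\}$ rows.*

*Proof.* First let $m=r+\max\{1,\delta\}$. If $U$ has fewer than $m$ rows, its kernel contains a rational line. For $v$ on this line with $b\pm v\in M(A)$, we have
$$2F(b)=F(b+v)+F(b-v)\le z(b+v)+z(b-v).$$
It therefore suffices to find, on every rational line through $0$, a point $v$ with $z(b\pm v)<z(b)$.

Let $\delta\ge1$. Take the following columns:

* integer columns $\pm2e_i$ of cost $0$, for $i\le m$;
* continuous columns $\pm e_i$ of cost $1$, for $i\le r$;
* integer columns $e_i$ of cost $1$, for $i>r$.

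Then $\delta(A)=\delta$, $M(A)=\mathbb R^r\times\mathbb Z^\delta$ and $z(\ell)=\sum_i\operatorname{dist}(\ell_i,2\mathbb Z)$. Put $b=\mathbf 1$. A primitive integral vector $v$ on the line has an odd entry, so $z(b\pm v)<z(b)$.

Let $\delta=0$, so that $m=r+1$. Take the following columns:

* integer columns $(\pm4e_i,0)$ of cost $0$, for $i\le r$;
* continuous columns $(\pm e_i,0)$ of cost $1$, for $i\le r$;
* integer columns $(w,\pm1)$ of cost $r$, for $w\in\{0,1,2,3\}^r$.

Here $\bar A$ is a single row with entries $0,\pm1$, so $\delta(A)=0$. Put $b=(2\cdot\mathbf 1,0)$. A solution uses either no column of the third kind or at least two, and it follows that $z(b)=2r$. If the line contains a point $v$ with last entry $1$, rounding the other entries gives $z(b\pm v)\le r+r/2$. Otherwise, a short nonzero $v$ on the line gives $z(b\pm v)\le2r-\|v\|_1$.

For larger $m$, append new rows, each with its own integer unit column of cost $0$. This changes neither $r$ nor $\delta(A)$, and a minorant restricts to a minorant of the original instance. □

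## 5. Knapsack Certificates and Changes of the Right-Hand Side

The lower bound in Theorem 4.3 uses arbitrarily large right-hand sides. For a bounded set of them, the parameter $\delta$ disappears under a strict feasibility condition. The condition holds, for example, when $A\ge0$ has no zero column. For $r=0$, the next result is the dual form of classical aggregation [5, 11].

**Theorem 5.1.** *Suppose that some $\alpha$ satisfies $\alpha a_j<c_j$ for all $j$, and let $\mathcal B\subseteq M(A)$ be bounded. Then a single generator function in equation form with $\max\{1,r\}$ rows is optimal on all of $\mathcal B$. If $\mathcal B\subseteq\frac1q\mathbb Z^m$, the inequality form can be used. For every $r\ge1$ there are such instances that need $r$ rows.*

*Proof.* Take $\alpha$ rational and put $\hat c=c-\alpha A>0$. By Lemma 3.1(3), $z$ is bounded above on $\mathcal B$. Choose $R>0$ with $z(b)\le\alpha b+R$ on $\mathcal B$. The set
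$$Y=\{b-Ax:\ b\in\mathcal B,\ x\in X,\ \hat cx\le R\}$$
is bounded, and $QY\subseteq\mathbb Z^s$. It suffices to find $U$ with $Y\cap\ker U\subseteq\{0\}$. Then $F_{\alpha,\ker U}=z$ on $\mathcal B$, and Lemma 3.4 gives the inequality form.

If $r=m$, take the identity. Otherwise Lemma 3.2 with $\Lambda=\{0\}$ gives an integral row $w$ such that $y\in Y$ and $wQy=0$ imply $y\in V$. If $r=0$, take $U=wQ$. If $r\ge1$, take an integral $r\times m$ matrix that is injective on $V$, and replace its first row $u$ by $u+\omega wQ$, where $\omega>\sup_{y\in Y}|uy|$ is an integer. For $y\in Y\cap\ker U$, the first row forces the integer $wQy$ to vanish. Thus $y\in V$, and then $y=0$. Finally, clear denominators.

For the last claim, let $m=r$. Take integer columns $2e_i$ of cost $0$ and continuous columns $\pm e_i$ of cost $1$. The hypothesis holds with $\alpha=-\frac12\mathbf 1$. The function $z$ has a strict local maximum at $b=\mathbf 1$, so the argument of Theorem 4.4 applies. □

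**Remark 5.2.** A certificate with few columns stays small under this reduction. Let $I=N$, and let $A\ge0$ have no zero column. Suppose that Klabjan's function $F$, with rational $\alpha$ and $E=\{j:\alpha a_j>c_j\}$, is optimal at $b$. On $\mathbb Z^m_+$ it is the value function of the integer program with matrix $(A_E\ \ \mathrm{Id})$ and costs $(c_E,\alpha)$. Theorem 5.1 for that program gives a subadditive $F'\le F$ with $F'(0)=0$ and $F'(b)=F(b)$. Thus $F'$ is optimal for the original problem, and it is evaluated by a knapsack problem with $|E|+m$ variables.

**Remark 5.3.** The function chosen for $b$ in Theorem 3.5(1) remains optimal at every feasible $b+Aw$ with $w\ge0$ supported on $\tau$. Indeed, $\tilde x+w$ satisfies (3.2) and is optimal for the new linear relaxation by complementary slackness, so the same proof applies.

We can also strengthen Wolsey's finite subadditive description of the integer hull [20]. We use the following known result [17, Theorem 17.4]. For each rational matrix $A'$ there is an integral matrix $A''$ such that, for every $b'$, the integer hull of $\{x:A'x\le b'\}$ equals $\{x:A''x\le b''\}$ for some $b''$.

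**Corollary 5.4.** *Let $I=N$. There is a finite set $\mathcal H$ of functions, each a generator function with $\delta(A)$ rows for some cost vector, such that for every $b\in M(A)$,*
$$\operatorname{conv}\{x\in\mathbb Z^n_+:Ax=b\}=\Big\{x\ge0:\ Ax=b,\ \sum_jF(a_j)x_j\ge F(b)\ \ \forall F\in\mathcal H\Big\}.$$

*Proof.* By the quoted result, finitely many cost vectors $c$, independent of $b$, describe the hull through the inequalities $cx\ge z(b)$. Each is bounded below on the hull and so has $D\ne\emptyset$. Let $\mathcal H$ be the union of their families from Theorem 4.3(1). The displayed inequalities are valid by subadditivity. For each $c$, some member has $F(a_j)\le c_j$ for all $j$ and $F(b)=z(b)$. Its inequality implies $cx\ge z(b)$ for $x\ge0$. □

## 6. The Number of Rows for Some Families of Problems

In this section all variables are integer, so $\delta(A)$ is the exact number of rows in the sense of Theorem 4.3.

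**Example 6.1.** If every nonzero maximal minor of $A$ is squarefree, all the groups in Definition 2.3 are cyclic. Finitely many one-row functions then give the entire value function, however large $m$ and the minors are.

**Example 6.2.** Let $A=(A_0\ \ \mathrm{Id})$, where $A_0$ is the vertex-edge incidence matrix of a graph. This is the $b$-matching problem. The group of a basis is unchanged when we delete the row and column of an entry $1$ that is alone in its row or column. Repeating this leaves the incidence matrix of disjoint odd cycles, each of which contributes a factor $\mathbb Z/2\mathbb Z$ (see [9]). Any collection of vertex-disjoint odd cycles arises in this way. So the number of rows is the maximum number of vertex-disjoint odd cycles.

The bound is also far below $m$ for typical $0/1$ matrices with polynomially many columns.

**Theorem 6.3.** *Let $A$ be uniformly distributed on $\{0,1\}^{m\times n}$, where $n\ge m$. The probability that $A$ has rank $m$ and $\delta(A)\ge2\sqrt{m\log_2(en/m)}$ is at most $4^{-m}$.*

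*Proof.* Put $\lambda=\log_2(en/m)>\frac43$ and $h=\lceil2\sqrt{m\lambda}\rceil$. On the event in question, some basis $B$ has $\operatorname{gen}(\mathbb Z^m/B\mathbb Z^m)\ge h$. Then some prime $p$ divides $h$ invariant factors of $B$. So $B$ has rank at most $m-h$ modulo $p$, and $p^h\le|\det B|\le m^{m/2}$. In particular, $p\le2^m$.

Fix the column set and $p$, and expose the columns in order. At least $h$ of them must fall into the span of their predecessors while that span has dimension at most $m-h$. Such a subspace contains at most $2^{m-h}$ vectors with entries $0$ and $1$ (an observation of Odlyzko [15]). The probability is therefore at most $2^{m-h^2}$. There are at most $2^{m\lambda}$ column sets, so the total probability is at most $2^{m\lambda+2m-4m\lambda}\le4^{-m}$. □

## 7. Summary and Conclusion

For rational constraint matrices and costs, strong duality holds with generator functions that have at most $r+\max\{1,\delta\}$ rows. One finite family covers all right-hand sides with a finite optimum. For a rational right-hand side, an optimal member can be constructed without solving the integer program, and its encoding length in equation form is bounded independently of that right-hand side.

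For pure integer programs, the number of rows that finite families need in the worst case over costs is exactly $\delta$, for every matrix. For mixed integer programs the bound is sharp in terms of $r$ and $\delta$. It gives no reduction when $r=m$, where none is possible in general. The exact number of rows for an individual mixed integer matrix remains open.

## Appendix A

*Proof of Lemma 3.2.* The Smith normal form gives a unimodular matrix $S$ with
$$S\Lambda=d_1\mathbb Z\times\dots\times d_p\mathbb Z\times\mathbb Z^{s-p-f}\times\{0\}^f,\qquad d_i>1.$$
Write $Sv=(y,y',t)$ with $y\in\mathbb Z^p$ and $t\in\mathbb Z^f$. Put
$$\omega=1+\rho\sum_{i,j}|S_{ij}|,\qquad\varphi(t)=\sum_{i=1}^f\omega^{i-1}t_i .$$
If $\|v\|_\infty\le\rho$, then $|t_i|<\omega$ for all $i$. In that case $\varphi(t)\equiv0\pmod{\omega^f}$ implies successively $t_1=0,\dots,t_f=0$.

If $p=0$, define $Wv=\varphi(t)$. Then $W\Lambda=\{0\}$, and the claim follows. If $p\ge1$, define
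$$Wv=(\omega^fy_1+\varphi(t),\ y_2,\dots,y_p).$$
Then
$$W\Lambda=\omega^fd_1\mathbb Z\times d_2\mathbb Z\times\dots\times d_p\mathbb Z.$$
Suppose $\|v\|_\infty\le\rho$ and $Wv\in W\Lambda$. The first coordinate, taken modulo $\omega^f$, gives $t=0$. It follows that $d_i$ divides $y_i$ for every $i$, so $v\in\Lambda$. All the numbers used have polynomial length. □

*Proof of Lemma 4.2.* Let $Z$ be the closure of $U\mathbb Z^m$. Every closed subgroup of $\mathbb R^k$ is the direct sum of a subspace and a lattice in its orthogonal complement [4, Chapter VII, §1]. Write $Z=Z_0\oplus Z_1$ in this way, with $Z_0$ the subspace, and let
$$\Lambda_0=\{v\in\mathbb Z^m:Uv\in Z_0\}.$$
The group $\mathbb Z^m/\Lambda_0$ embeds in $Z_1$, so it is generated by at most $k$ elements. Hence $\mathbb Z^m/B\mathbb Z^m$ is not a quotient of it, and there is $w\in\Lambda_0\setminus B\mathbb Z^m$.

Since $Z_0$ is open in $Z$, the set $U\Lambda_0$ is dense in $Z_0$. By approximating points on the segment from $0$ to $Uw$, we find $0=w_0,w_1,\dots,w_t=w$ in $\Lambda_0$ with $\|U(w_i-w_{i-1})\|<\varepsilon$ for all $i$. At least one of these differences lies outside $B\mathbb Z^m$. If $U$ is rational, then $U\mathbb Z^m$ is discrete, and a small enough $\varepsilon$ forces $Uv=0$. □
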